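# Sharp Consistency and Minimax Properties of Median-Based Classifiers for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

The componentwise median classifier for $p$-variate data, trained on two samples of comparable size $m$, is known to be consistent when the population medians differ appreciably in many more than $pm^{-1/2}$ components. We determine the true boundary in a location-shift model whose tails obey a polynomial bound; means need not exist. Suppose that the components are weakly dependent, that their densities are bounded, and regular and positive at the median, and that $p/m\to\infty$. For equal odd sample sizes, which may stay fixed above a value set by the tails, we show that the classifier is consistent if and only if a truncated squared distance between the median vectors is of larger order than $(p/m)^{1/2}$. Unequal sample sizes create a bias, which we evaluate and remove by averaging over subsamples. When the sample sizes diverge and the componentwise differences are small, we obtain the limiting error. In that setting the resulting rule is asymptotically minimax among all classifiers, with the exact constant, over a nonparametric class with a prescribed lower bound on the density at the median.

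KEY WORDS: Classification boundary; Componentwise median; Heavy tails; Least favorable distribution; Minimax error; Strength of dependence.

## 1. INTRODUCTION

Classifiers built on sample means become unreliable when data are heavy-tailed. Hall, Titterington, and Xue (2009), referred to below as HTX, therefore proposed assigning a new observation to the population whose componentwise sample median is nearer in $L_1$ distance. They proved two consistency theorems for training samples of diverging sizes $m$ and $n$. The first requires the medians to differ in a positive proportion of the $p$ components. The second lets that proportion decrease, provided it is of larger order than $m^{-1/2}$. It assumes $\psi$-mixing, bounded median differences, and $m\asymp n=O(p)$.

In this article we locate the boundary for consistency of that classifier. Let $\delta$ be the difference between the two vectors of medians, let $\ell$ be the largest odd integer not exceeding $\min(m,n)$, and put
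$$S=\sum_{k=1}^p\min(\delta_k^2,|\delta_k|).$$
The second theorem of HTX needs $S\gg p\,\ell^{-1/2}$. Under weaker assumptions we prove, for odd $m$ and $n$, that
$$S\gg 1+(p/\ell)^{1/2}\qquad\text{and}\qquad S\ge Cp\,|m^{-1}-n^{-1}|\tag{1.1}$$
suffice. For $m=n$ the required proportion of informative components thus falls from $m^{-1/2}$ to $(mp)^{-1/2}$. The sample sizes need only exceed a constant determined by the tails. A balanced form of the classifier dispenses with the second condition in (1.1).

Under interlaced mixing and regularity of the densities, and when $p/\ell\to\infty$, we show that (1.1) is also necessary, apart from the value of $C$. For diverging sample sizes and small $\delta_k$ we find the limiting error of the balanced classifier, and prove that no classifier has a smaller worst-case limit over the class described in Section 4.5.

Later theory for rules of this type has kept the signal requirements of HTX. Hennig and Viroli (2016) extended the first theorem to quantile classifiers, and Farcomeni, Geraci, and Viroli (2022) gave an analog of the second for directional quantiles, again with the proportion $m^{-1/2}$. The closest work on rates is that of Hall and Pham (2010). They showed that a scale-adjusted centroid classifier attains the rate $(p/\ell)^{1/2}$ under fourth-moment conditions, and that this rate is optimal for Gaussian data; see also Chan and Hall (2009a) and Aoshima and Yata (2014). We reach the same rate for, say, Cauchy data, and identify the optimal constant. The moment-free classifiers of Roy et al. (2022) and Ray Choudhury et al. (2023) handle more general differences between populations, but their guarantees require an average componentwise discrepancy that stays away from zero. Our error formula has a Gaussian counterpart for the centroid rule (see Raudys and Young 2004), and our minimax theorem is an analog for classification of the minimax location theory begun by Huber (1964).

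Like HTX, we assume that the populations differ by a shift. Our optimality statements concern classes in which $\delta$ need not be sparse. When signals are known to be rare and strong, thresholding can do better (Chan and Hall 2009b; Ingster, Pouet, and Tsybakov 2009).

## 2. DEFINITIONS OF CLASSIFIERS

### 2.1 The Median Classifier and Its Balanced Form

We observe $p$-vectors $X_1,\dots,X_m$ from $\Pi_X$ and $Y_1,\dots,Y_n$ from $\Pi_Y$, and wish to classify a further vector $Z$. Let $\mathcal X_k$ and $\mathcal Y_k$ be the samples of $k$th components. For odd $a=2r+1\le m$, let $d_a(z,\mathcal X_k)$ be the average distance from $z$ to the median of an $a$-element subsample of $\mathcal X_k$. In terms of order statistics,
$$d_a(z,\mathcal X_k)=\binom ma^{-1}\sum_{i=1}^m\binom{i-1}{r}\binom{m-i}{r}\,|z-X_{(i)k}|,$$
so one sort per component suffices to compute it. The weights are those of the quantile estimator of Kaigh and Lachenbruch (1982). For odd $a\le m$ and $b\le n$, assign $Z$ to $\Pi_X$ if
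$$T=\sum_{k=1}^p\{d_b(Z_k,\mathcal Y_k)-d_a(Z_k,\mathcal X_k)\}>0,\tag{2.1}$$
and to $\Pi_Y$ otherwise. Let $m'$ and $n'$ be the largest odd integers not exceeding $m$ and $n$, so that $\ell=\min(m',n')$. We study two choices:

- the *median classifier*, with $(a,b)=(m',n')$;
- the *balanced classifier*, with $(a,b)=(\ell,\ell)$.

They coincide when $m'=n'$. For odd $m$ and $n$ the first is exactly the rule of HTX. For an even sample it averages the distances to the two middle order statistics. One could instead use the distance to a point between those two statistics. We call such a choice a *convention* and say below which results extend to it.

### 2.2 The Role of Sample Size

HTX let $m$ and $n$ diverge because a sample median need not be centered at the population median. However, the classifier depends on a different kind of centering. For a continuous distribution, exchangeability shows that a new observation is equally likely to fall on either side of the median of an odd sample. Shifting that sample median therefore cannot reduce its expected distance from the new observation, however skewed the distribution.

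The remaining obstacle is that the expected distance decreases with sample size, which favors the population with the larger sample. Balancing removes this effect exactly. Theorem 4 shows that, in its setting, balancing costs no efficiency.

## 3. NUMERICAL ILLUSTRATION

The effect of unequal sample sizes can be computed without simulation. Suppose that the two populations are identical, with independent standard logistic components. By (A.3), increasing an odd sample size from $j$ to $j+2$ reduces the expected distance by $2/\{(j+1)(j+2)\}$ per component.

Take $m=27$, $n=11$ and $p=3934$, the dimensions of the preprocessed leukemia data in HTX. For the median classifier, $E(T)\approx198.4$. The median of $2r+1$ logistic variables has variance $2\sum_{i>r}i^{-2}$, which gives $\operatorname{var}(T)<2010$. By Cantelli's inequality the classifier selects $\Pi_X$ with probability greater than $0.95$. For the balanced classifier, $E(T)=0$.

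## 4. THEORETICAL PROPERTIES

### 4.1 Introduction

Let $U=(U_1,\dots,U_p)$ have marginal distribution functions $F_k$, each with $0$ as a median. The $X_i$ are distributed as $\nu_X+U$, the $Y_j$ as $\nu_Y+U$, and $Z$ as one of these. All the vectors are independent, and $\delta=\nu_Y-\nu_X$. The sample sizes, the shifts and the law of $U$ may depend on $p$, but the constants in our conditions do not.

Write $P_X$ and $P_Y$ for probability when $Z$ comes from $\Pi_X$ and $\Pi_Y$. The sum of the two misclassification probabilities is denoted by $\mathrm{err}$, and a classifier is *consistent* if $\mathrm{err}\to0$ as $p\to\infty$. Our tail condition is that, for some $K,\gamma>0$,
$$P(|U_k|\ge t)\le Kt^{-\gamma}\ \text{ for all }k\text{ and }t>0,\qquad\text{and}\qquad \ell>1+4/\gamma.\tag{4.1}$$
For Cauchy components this asks that $\ell\ge7$. We measure dependence by
$$\Lambda=1+\max_k\sum_{l\ne k}\alpha_{kl},\qquad \alpha_{kl}=4\sup_{t,u}|P(U_k\le t,U_l\le u)-F_k(t)F_l(u)|.$$
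Always $1\le\Lambda\le p$, and $\Lambda$ involves only pairs of components and half-lines.

Theorems 1 and 2 strengthen the two theorems of HTX. Theorems 3 and 4 show that Theorem 2 is sharp, first for these classifiers and then among all classifiers.

### 4.2 Properties Under Weak Dependence

Assume that
$$\text{for each }\epsilon>0,\quad \inf_{p,k}\min\{\tfrac12-P(U_k\le-\epsilon),\ \tfrac12-P(U_k\ge\epsilon)\}>0,\tag{4.2}$$
$$\Lambda=o(p),\quad\text{and for some }\epsilon>0,\quad\liminf_{p\to\infty}p^{-1}\#\{k:|\delta_k|>\epsilon\}>0.\tag{4.3}$$
Condition (4.2) is condition (4.3) of HTX. Their $\alpha$-mixing assumption implies $\Lambda=o(p)$, and their uniform integrability assumption implies our tail bound with $\gamma=1$. Hence the next result contains their Theorem 1. It needs neither finite means nor bounded $\delta_k$.

**Theorem 1.** Assume (4.1)–(4.3). Then the balanced classifier is consistent, whether or not $m$ and $n$ diverge. If $\ell\to\infty$, the median classifier is consistent too, under any convention.

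### 4.3 Properties Under a Growth Condition at the Median

Suppose that, for some $c_0>0$ and all $k$,
$$F_k(t)-\tfrac12\ge c_0t\quad\text{and}\quad\tfrac12-F_k(-t)\ge c_0t\qquad\text{for }0<t\le c_0.\tag{4.4}$$
Atoms are permitted. We show in Section A.3 that the root-$n$ assumption (4.8) of HTX implies both (4.4) and the tail bound in (4.1).

**Theorem 2.** Assume (4.1) and (4.4), and let $S>0$. There is a constant $C$, depending only on $K$, $\gamma$ and $c_0$, such that for either classifier, if $S\ge Cp\,|a^{-1}-b^{-1}|$, then
$$\mathrm{err}\le C\left\{\Big(\frac\Lambda S\Big)^{\gamma/(1+\gamma)}+\frac{\Lambda p}{\ell S^2}\right\}.\tag{4.5}$$
In particular, the balanced classifier is consistent whenever
$$S\big/\{\Lambda+(\Lambda p/\ell)^{1/2}\}\to\infty.\tag{4.6}$$
The median classifier is consistent, under any convention, whenever $S/(\Lambda+p/\ell)\to\infty$.

The hypotheses of Theorem 2 of HTX give $\Lambda=O(1)$ and $S\gg p\ell^{-1/2}\to\infty$, so the last assertion alone strictly improves that theorem. Their $\psi$-mixing condition excludes any pair of correlated Gaussian components. For a Gaussian copula, in contrast, $\alpha_{kl}$ is at most the absolute correlation.

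### 4.4 Necessary Conditions and Limiting Error

For a converse we assume that each $U_k$ has a density $f_k$ with
$$f_k\le K,\qquad f_k(0)\ge f_0>0,\qquad |f_k(t)-f_k(0)|\le K|t|\ \text{ for all }t.\tag{4.7}$$
This implies (4.4). We also assume interlaced mixing. That is, for a fixed sequence $\rho(j)\to0$,
$$|\operatorname{corr}(V_1,V_2)|\le\rho(j)\tag{4.8}$$
whenever $V_1$ and $V_2$ are square-integrable functions of two sets of components of $U$ whose index sets are at distance at least $j$. Moving averages of fixed length in independent variables satisfy (4.8).

Let $\Phi$ be the standard normal distribution function. Put $\tau=m^{-1}+n^{-1}$, let $R$ be the matrix with entries $R_{kl}=E(\operatorname{sgn}U_k\operatorname{sgn}U_l)$, and define
$$\mu=\sum_kf_k(0)\delta_k^2,\qquad \sigma^2=\delta^{\mathsf T}R\delta+\tau\sum_{k,l}\frac{R_{kl}^2}{4f_k(0)f_l(0)},\qquad B_0=\Big(\frac1{n'}-\frac1{m'}\Big)\sum_k\frac1{4f_k(0)}.$$

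**Theorem 3.** Assume (4.1), (4.7) and (4.8).

(a) Let $p/\ell\to\infty$. The balanced classifier is consistent if and only if $S/(p/\ell)^{1/2}\to\infty$. There are constants $0<c\le C$ such that the median classifier is consistent if this condition holds and $S\ge Cp\,|1/m'-1/n'|$ for large $p$, and only if this condition holds and $S\ge cp\,|1/m'-1/n'|$ for large $p$.

(b) Let $\ell\to\infty$, $\ell=O(p)$ and $\max_k|\delta_k|\to0$. For the balanced classifier,
$$\mathrm{err}=2\Phi(-\mu/\sigma)+o(1).$$
If also $\|\delta\|^2=O\{(p/\ell)^{1/2}\}$, then for the median classifier,
$$\mathrm{err}=\Phi\{-(\mu+B_0)/\sigma\}+\Phi\{-(\mu-B_0)/\sigma\}+o(1).$$

When $p=o(\ell^3)$, the statements about the median classifier also hold under the usual midpoint convention.

### 4.5 Optimality

Fix $f_0,\gamma>0$, a positive integer $\lambda$, and a sequence $\rho(j)\to0$ with $\rho(j)=1$ for $j<\lambda$. Fix $K$ sufficiently large in terms of $f_0$ and $\gamma$, and let $\epsilon_p\to0$ with $\epsilon_p\ge p^{-1/5}$. Let $\mathcal M_p(\Delta)$ be the class of models that satisfy (4.1), (4.7) and (4.8), in which the largest eigenvalue of $R$ is at most $\lambda$, and in which
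$$\|\delta\|^2\ge\Delta,\qquad\max_k|\delta_k|\le\epsilon_p.$$
Infima below are over all classifiers based on the training samples and $Z$.

**Theorem 4.** (a) Let $m,n$ be arbitrary, let $\lambda_p=o(p)$ be positive integers, and let $\Delta_p=O\{\lambda_p+(\lambda_pp/\ell)^{1/2}\}$. Then $\liminf_{p}\inf\sup\mathrm{err}>0$, where the supremum is over models with standard normal marginals, $\Lambda\le\lambda_p$ and $S\ge\Delta_p$.

(b) Let $\ell\to\infty$ and $\ell=O(p)$, and suppose that
$$\frac{f_0\Delta_p}{[\lambda\{\Delta_p+p\tau/(4f_0^2)\}]^{1/2}}\to z\in(0,\infty).\tag{4.9}$$
Then
$$\lim_{p\to\infty}\ \inf\sup_{\mathcal M_p(\Delta_p)}\mathrm{err}=2\Phi(-z),$$
and the maximum error of the balanced classifier over $\mathcal M_p(\Delta_p)$ has the same limit.

Part (a) shows that (4.6) is the best possible rate, including its dependence on $\Lambda$. It adapts the Gaussian bound of Hall and Pham (2010) to dependent components and arbitrary sample sizes.

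Part (b) gives the exact constant, and the balanced classifier attains it without knowledge of $f_0$, $\lambda$ or $\Delta_p$. For equal odd sample sizes it is the rule of HTX itself that is asymptotically minimax. The least favorable marginals approach the double-exponential law, which is well known to minimize Fisher information for a given density at the center.

## APPENDIX: TECHNICAL ARGUMENTS

### A.1 Preliminary Results

Throughout, $c$ and $C$ are positive constants that may change from line to line. We drop the index $k$ when only one component is involved. Put $h=2F-1$ and $q=1-h^2$, and let $g$ be the quantile function of $F$.

For odd $j=2r+1$, let $M^{(j)}$ be the median of $j$ independent copies of $U_k$. Then $P(M^{(j)}\le t)=Q_j\{F(t)\}$, where $Q_j(x)=P\{\mathrm{Bin}(j,x)>r\}$. The derivative of $Q_j$ is the $\mathrm{Beta}(r+1,r+1)$ density $\pi_j$, and $\pi_j\le j^{1/2}$. For $x\le\frac12$, each term $x^i(1-x)^{j-i}$ with $i>r$ is at most $x^{r+1}(1-x)^r$, so
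$$Q_j(x)\le x\{4x(1-x)\}^r\le\tfrac12\{4x(1-x)\}^{r+1}.$$
Writing $|M^{(j)}|$ as an integral of indicators and applying Minkowski's inequality gives
$$\|M^{(j)}\|_\kappa\le\int(q^{r+1}/2)^{1/\kappa}\,dt,\qquad\kappa\ge1.\tag{A.1}$$

Let $\ell_0$ be the least odd integer exceeding $1+4/\gamma$, and put $\theta_0=(\ell_0-1)/4>1/\gamma$. Since $q(t)\le\min(1,4K|t|^{-\gamma})$, we have $\int q^{\theta_0}\le C$. Define
$$w_k=\int q_k^{(\ell-1)/4}\,dt.$$
Then $w_k\le C$, and $\|M^{(j)}\|_2\le2^{-1/2}w_k$ for $j\ge\ell$.

Under $P_X$, the statistic $T=T(\delta)$ is the average, over pairs of subsamples, of $\sum_kT_k$, where
$$T_k=|N_k+\delta_k-W_k|-|M_k-W_k|.$$
Here $M$ and $N$ are the componentwise medians of $a$ and $b$ copies of $U$, and $W$ is one more copy, all copies being independent. Under $P_Y$, $-T$ has the same form with the samples interchanged and $\delta$ replaced by $-\delta$. We therefore give the arguments for $P_X$. We shall use the identity
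$$|x-v|-|y-v|=\int\{I(x\le t)-I(y\le t)\}\{1-2I(v\le t)\}\,dt.\tag{A.2}$$

Define
$$G_{kj}(d)=E(|W_k-M^{(j)}-d|-|W_k-M^{(j)}|),\qquad \beta_k(j)=E(|W_k-M^{(j)}|-|W_k|).$$
Then
$$E_XT=\sum_kG_{kb}(\delta_k)+B,\qquad E_YT=-\sum_kG_{ka}(-\delta_k)+B,\qquad B=\sum_k\{\beta_k(b)-\beta_k(a)\}.$$

**Lemma 1.** Assume (4.1), and let $j=2r+1\ge\ell$. Then
$$\beta(j)-\beta(j+2)=\binom jr4^{-r-1}\int h^2q^{r+1}\,dt.\tag{A.3}$$
Moreover, if $\zeta$ is uniform on $(0,1)$, $\eta$ is independent with density $\pi_j$, and $V=g(\zeta)-g(\eta)$, then
$$G_j(d)=2E\big[(|d|-|V|)_+\,I\{(\zeta-\eta)d>0\}\big]\ge0.\tag{A.4}$$

*Proof.* Conditioning on the first $j$ trials gives
$$Q_{j+2}(x)-Q_j(x)=\binom jr\{x(1-x)\}^{r+1}(2x-1).$$
Taking expectations in (A.2) yields (A.3).

The variable $V$ is distributed as $W_k-M^{(j)}$, and $V=|V|\operatorname{sgn}(\zeta-\eta)$. Hence
$$|V-d|-|V|=-d\operatorname{sgn}(\zeta-\eta)+2(|d|-|V|)_+I\{(\zeta-\eta)d>0\}.$$
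The first term has mean $-d(1-2E\eta)=0$. ∎

**Lemma 2.** Under (4.1), $\operatorname{var}_X(T)\le\Lambda\sum_k(2\delta_k^2+5w_k^2)$.

*Proof.* Averaging identically distributed variables cannot increase the variance, so we may fix the subsamples. Put $\alpha_{kk}=1$ and
$$s_k(t)=2I(W_k\le t)-1,\qquad A_k(t)=2I(M_k\le t)-1,\qquad A'_k(t)=2I(N_k\le t)-1.$$
By (A.2),
$$T_k=\int D_k(t)s_k(t)\,dt,\qquad D_k(t)=\tfrac12\{A_k(t)-A'_k(t-\delta_k)\}.\tag{A.5}$$
The $D$'s are independent of the $s$'s. With argument $t$ for index $k$ and $u$ for index $l$, it follows that
$$\operatorname{cov}(D_ks_k,D_ls_l)=E(D_kD_l)\operatorname{cov}(s_k,s_l)+h_kh_l\operatorname{cov}(D_k,D_l).$$
Now $|\operatorname{cov}(s_k,s_l)|\le\alpha_{kl}$ and $\int|D_k|=|N_k+\delta_k-M_k|$. The double integral of the first term is therefore at most $\alpha_{kl}v_kv_l$, where $v_k=|\delta_k|+2^{1/2}w_k$.

For the second term we use the argument of Witsenhausen (1975). We may assume $q_k(t)q_l(u)>0$, as otherwise the covariance of $A_k(t)$ and $A_l(u)$ vanishes. Each of these variables is a function of $a=2r+1$ independent signs. Paired signs have correlation $\varrho$, where $|\varrho|\le\alpha_{kl}(q_kq_l)^{-1/2}$. Expand both functions in products of standardized signs. Products over different sets of observations are orthogonal, and products over the same set $J$ have correlation $\varrho^{|J|}$. The Cauchy–Schwarz inequality and the bound $\operatorname{var}A_k\le2q_k^{r+1}$ give
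$$|\operatorname{cov}\{A_k(t),A_l(u)\}|\le|\varrho|(\operatorname{var}A_k\operatorname{var}A_l)^{1/2}\le2\alpha_{kl}\{q_k(t)q_l(u)\}^{r/2}.$$
The same holds for $A'$, with $b$ in place of $a$. The second term thus integrates to at most $\alpha_{kl}w_kw_l$. Finally,
$$\sum_{k,l}\alpha_{kl}(v_kv_l+w_kw_l)\le\Lambda\sum_k(v_k^2+w_k^2),$$
and $v_k^2\le2\delta_k^2+4w_k^2$. ∎

**Lemma 3.** For $L\ge1$, let $\delta^L$ be $\delta$ with each component truncated to $[-L,L]$, and put $\Gamma=\sum_k(|\delta_k|-L)_+$. Under (4.1), for $x>0$,
$$P_X\{T(\delta)<E_XT(\delta^L)+\tfrac12\Gamma-x\}\le CL^{-\gamma}+C\Lambda x^{-2}\Big(\|\delta^L\|^2+\sum_kw_k^2\Big).$$

*Proof.* Put $V_k=W_k-N_k$. By convexity,
$$|V_k-\delta_k|-|V_k-\delta_k^L|\ge(|\delta_k|-L)_+\{1-2I(|V_k|\ge L)\}.$$
Hence $T(\delta)\ge T(\delta^L)+\Gamma(1-2J)$, where $J$ is a weighted average of these indicators over components and subsamples.

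If $|N_k|\ge t$, then at least half of the subsample has modulus at least $t$, so $P(|N_k|\ge t)\le2Kt^{-\gamma}$. Therefore $P(J>\frac14)\le4EJ\le CL^{-\gamma}$. Now apply Chebyshev's inequality and Lemma 2 to $T(\delta^L)$. ∎

Finally, let $\tilde T$ be the statistic of the median classifier under any convention. For even $m$, the gap between the two middle order statistics has expectation
$$\binom m{m/2}2^{-m}\int q^{m/2}\,dt\le m^{-1/2}w_k.$$
The same holds for even $n$. Consequently
$$E|\tilde T-T|\le2\ell^{-1/2}\sum_kw_k.\tag{A.6}$$

### A.2 Proof of Theorem 1

Take $\epsilon$ from (4.3), and let $c_1>0$ be the infimum in (4.2) at $\epsilon/4$. Then $|g(x)|\le\epsilon/4$ for $|x-\frac12|<c_1$.

Since $\pi_j$ is symmetric and unimodal, $P(|\eta-\frac12|<c_1/2)\ge c_1$. Given that event, $\zeta$ lies within $c_1/2$ of $\eta$, on a prescribed side, with probability $c_1/2$. In that case $|V|\le\epsilon/2$. By (A.4), $G_{kj}(d)\ge\epsilon c_1^2/2$ whenever $|d|\ge\epsilon$. For $L\ge\max(1,\epsilon)$ and large $p$, we obtain $E_XT(\delta^L)\ge cp-|B|$, with $c$ independent of $L$.

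For the balanced classifier, $B=0$. For the median classifier, $|B|\le2\sum_kw_k$. By (4.2), $q_k$ is bounded away from $1$ outside each interval $(-u,u)$, uniformly in $k$. Together with $\int q_k^{\theta_0}\le C$, this shows that $\max_kw_k\to0$ as $\ell\to\infty$. Thus $B=o(p)$ in that case.

Lemma 3, with $x=cp/4$, gives
$$P_X(T<cp/2)\le CL^{-\gamma}+CL^2\Lambda/p$$
for large $p$. Let $p\to\infty$ and then $L\to\infty$, and argue symmetrically for $P_Y$. Other conventions are covered by (A.6). ∎

### A.3 Proof of Theorem 2

*Step 1: spread of the medians.* By (4.4),
$$q(t)\le\exp\{-4c_0^2\min(t^2,c_0^2)\}.$$
Splitting the integral at $|t|=c_0$ and using $\int q^{\theta_0}\le C$, we get
$$\int q^\theta\,dt\le C\theta^{-1/2},\qquad\theta\ge\theta_0.$$
Put $\kappa=\min(3,2+1/\theta_0)>2$. Then (A.1) gives
$$w_k\le C\ell^{-1/2},\qquad\|M^{(j)}\|_\kappa\le Cj^{-1/2}\quad(j\ge\ell).\tag{A.7}$$

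*Step 2: bias.* In (A.3) we have $\binom jr4^{-r-1}\asymp j^{-1/2}$. Also $h^2q^{(r+1)/2}\le1/(r+1)$ and $\int q^{(r+1)/2}\le Cj^{-1/2}$. Hence $0\le\beta(j)-\beta(j+2)\le Cj^{-2}$. Summing over $j$,
$$|B|\le Cp\,|a^{-1}-b^{-1}|.\tag{A.8}$$

*Step 3: signal.* We claim that, uniformly in $j$ and $k$,
$$G_{kj}(d)\ge c\min(d^2,|d|).\tag{A.9}$$
By (4.4), $|g(\frac12+x)|\le|x|/c_0$ for $|x|<c_0^2$. Put $e=c_0^2/(2j^{1/2})$ and $\mathcal I=[\frac12-e,\frac12+e]$. On $\mathcal I$ we have $\pi_j\ge cj^{1/2}$.

Let $0<y\le c_0^2/4$. Then
$$\int_{\mathcal I}\{g(x+y)-g(x)\}\,dx\le\min(y,2e)\{g(\tfrac12+e+y)-g(\tfrac12-e)\}\le4ey/c_0.$$
In the first inequality, the factor $2e$ comes from bounding the integrand, and the factor $y$ from canceling the common part of the two integrals. It follows that $g(x+y)-g(x)\le4y/c_0$ on a subset of $\mathcal I$ of measure at least $e$. Therefore
$$P(\zeta>\eta,\ |V|\le4y/c_0)\ge cj^{1/2}ey\ge c'y.$$
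For $d>0$, take $y=\min(c_0d/8,\,c_0^2/4)$. Then (A.4) gives $G_{kj}(d)\ge c'dy$. The case $d<0$ is symmetric, and (A.9) follows.

*Step 4: conclusion.* For $L\ge1$ we have $S(\delta)=S(\delta^L)+\Gamma$ and $\|\delta^L\|^2\le LS$. If the constant in the hypothesis on $S$ is large enough, then (A.8) and (A.9) give $E_XT(\delta^L)+\Gamma/2\ge2cS$. By Lemma 3 and (A.7),
$$P_X(T<cS)\le C\{L^{-\gamma}+\Lambda L/S+\Lambda p/(\ell S^2)\}.$$
If $S\ge\Lambda$, take $L=(S/\Lambda)^{1/(1+\gamma)}$. If $S<\Lambda$, then (4.5) is trivial. The same bound holds for $P_Y(T>-cS)$, which proves (4.5).

If $S/(\Lambda+p/\ell)\to\infty$, then the hypothesis on $S$ eventually holds and the bound tends to $0$. In addition, $E|\tilde T-T|\le Cp/\ell=o(S)$ by (A.6) and (A.7). This proves the last assertion. ∎

*Comparison with the assumptions of HTX.* Their condition (4.8) states that $E|M^{(j)}|\le C_1j^{-1/2}$ for all large $j$, uniformly in $k$. Fix one such odd $j$. Since
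$$P(|M^{(j)}|\ge t)\ge P(U_k\ge t)^j+P(U_k\le-t)^j,$$
Markov's inequality gives our tail bound with $\gamma=1/j$.

Next, for small $t$ choose an odd $j$ with $4C_1/t\le j^{1/2}\le8C_1/t$. Then $Q_j\{F(t)\}\ge\frac34$ and $Q_j\{F(-t)\}\le\frac14$. Since $Q_j(\frac12)=\frac12$ and $\pi_j\le j^{1/2}$, both differences in (4.4) are at least $t/(32C_1)$.

### A.4 Proof of Theorem 3

*Consequences of mixing.* Maximal correlation does not increase on taking independent copies (Csáki and Fischer 1963; Witsenhausen 1975). Hence (4.8) also holds for the columns of the whole data array. If $\xi_k$ is a square-integrable function of the $k$th column, then
$$\operatorname{var}\Big(\sum_k\xi_k\Big)\le C\sum_k\operatorname{var}\xi_k.\tag{A.10}$$
To see this, following Bradley (1992), choose $j$ with $\rho(j)\le\frac12$. Split the terms in one residue class modulo $j$ into two sums, $\Sigma_1$ and $\Sigma_2$. Then $\operatorname{var}(\Sigma_1+\Sigma_2)\le3\operatorname{var}(\Sigma_1-\Sigma_2)$. Averaging over all splits and adding the $j$ classes gives (A.10) with $C=3j$.

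In particular, the eigenvalues of $R$ are bounded. Also, Lemmas 2 and 3, and hence (4.5), hold with $\Lambda$ replaced by a constant. This proves sufficiency in part (a).

We use Theorem 2.1 of Peligrad (1996). It states that the standardized row sums of a centered, uniformly strongly mixing triangular array are asymptotically standard normal under three conditions:

- the interlaced maximal correlations, maximized over rows, have limit less than $1$;
- the sum of the variances is at most a constant times the variance of the sum;
- Lindeberg's condition holds.

Both mixing requirements follow from (4.8).

*Necessity in part (a).* Let $T_0=T(0)$, which has mean $B$, and write $\sigma_0^2$ for its variance. By (A.7) and (A.10), $\sigma_0^2\le Cp/\ell$.

For a lower bound, let $s_l^{(i)}$ be defined like $s_l$, but from the noise vector of $X_i$. Put
$$H=\sum_ls_l(0)\sum_{i=1}^ms_l^{(i)}(0).$$
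Then $EH=0$ and $EH^2=m\operatorname{tr}R^2\le Cmp$. For $i$ in the subsample, the conditional mean of $A_k(t)$ given $X_i$ is a constant plus $a^{-1}\pi_a\{F_k(t)\}s_k^{(i)}(t)$. Hence, by (A.5),
$$E(T_0H)=\frac12\sum_{k,l}\int\pi_a\{F_k(t)\}\,[\operatorname{cov}\{s_k(t),s_l(0)\}]^2\,dt.$$
Every term is nonnegative. For $k=l$ the covariance is $1-|h_k(t)|$. Since $f_k\le K$, each diagonal term contributes at least
$$(2K)^{-1}E(1-|2\eta-1|)^2\ge(8K)^{-1}.$$
The Cauchy–Schwarz inequality gives $\sigma_0^2\ge cp/m$, and likewise $\sigma_0^2\ge cp/n$. Thus $\sigma_0^2\asymp p/\ell\to\infty$.

By (A.7), the Lyapunov ratio of order $\kappa$ for $T_0$ is $O(p^{1-\kappa/2})$. Peligrad's theorem therefore shows that $(T_0-B)/\sigma_0$ is asymptotically standard normal.

For continuous $F$, (A.4) can be written as
$$G_j(d)=2\int_0^{|d|}E\big|F(M^{(j)}+u\operatorname{sgn}d)-F(M^{(j)})\big|\,du,\tag{A.11}$$
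so $G_j(d)\le Kd^2$. Now consider $T(\delta)-T_0$, whose $k$th term is bounded in modulus by $|\delta_k|$. Components with $|\delta_k|>1$ contribute at most $S$. The others contribute a sum with mean at most $KS$ and variance at most $CS$.

Put $x=(K+2)S+\sigma_0^{1/2}$. Then
$$P_X(T>T_0+x)\le CS/(S+\sigma_0^{1/2})^2\to0,$$
and similarly $P_Y(T<T_0-x)\to0$. Therefore
$$\mathrm{err}\ge\Phi\{-(x+B)/\sigma_0\}+\Phi\{-(x-B)/\sigma_0\}-o(1).$$
Consistency thus forces $\{(K+2)S-|B|\}/\sigma_0\to\infty$. It remains to bound $|B|$ from below. Since $f_k\le K$,
$$\int h^2q^{r+1}\,dt\ge\frac1{2K}\int_{-1}^1y^2(1-y^2)^{r+1}\,dy\ge cj^{-3/2}.$$
By (A.3), $|B|\ge cp\,|a^{-1}-b^{-1}|$. Both necessary conditions follow.

*Part (b).* We argue along subsequences. If $\|\delta\|^2/(p/\ell)^{1/2}\to\infty$, then the error of the balanced classifier tends to $0$, as shown above. Also $\mu/\sigma\to\infty$, because $\sigma^2\le C(\|\delta\|^2+p/\ell)$.

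We may therefore assume that $\|\delta\|^2=O\{(p/\ell)^{1/2}\}$. Then $\sigma^2\asymp p/\ell\ge c$ and $\mu=O(\sigma)$. All the estimates below are uniform in $k$.

By (A.11), (4.7) and (A.7), $G_{kj}(\delta_k)=\{1+o(1)\}f_k(0)\delta_k^2$, and the same holds for $G_{kj}(-\delta_k)$. In (A.3), substitute $t=uj^{-1/2}$ and use $h(t)=2f(0)t+O(t^2)$. The range $|t|>c_0$ is exponentially negligible, and dominated convergence gives
$$\beta(j)-\beta(j+2)\sim(2\pi)^{-1/2}j^{-2}\int4f(0)^2u^2e^{-2f(0)^2u^2}\,du=\frac1{2f(0)j^2}.$$
Hence $B=\{1+o(1)\}B_0$ for the median classifier.

Next we linearize. We have $|W-y|-|W|=-y\operatorname{sgn}W+r(y)$, where $|r(y)|\le2|y|I(|W|\le|y|)$. Thus $Er(y)^2\le C|y|^\kappa$.

Also $M_k=g(\eta)$, where $\eta$ is the median of a uniform sample and $g(\frac12+x)=x/f(0)+O(x^2)$. Bahadur's (1966) representation states that $\eta-\frac12$ equals half the average of the signs of the centered uniforms, up to $o_p(a^{-1/2})$. It follows that $M_k$ equals the subsample average of the signs of the noise variables, divided by $2f_k(0)$, up to $o_p(a^{-1/2})$. By (A.7) the remainder is also $o(a^{-1/2})$ in $L_2$. The same applies to $N_k$.

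Now average over subsamples and apply Jensen's inequality to the remainders. The $k$th term of $T$ becomes $L_k+e_k$, where
$$L_k=-\operatorname{sgn}(W_k)\Big\{\delta_k+\frac{\bar s_{Yk}-\bar s_{Xk}}{2f_k(0)}\Big\},\qquad Ee_k^2=o(\delta_k^2+\ell^{-1}).$$
Here $\bar s_{Xk}$ and $\bar s_{Yk}$ are the averages of the noise signs over the *full* samples. By (A.10), $\operatorname{var}(\sum e_k)=o(\sigma^2)$.

The $L_k$ are centered, and direct calculation gives $\operatorname{var}(\sum L_k)=\sigma^2$. Moreover, $\sum EL_k^2=O(\sigma^2)$ and $\sum EL_k^4\le C\sum(\delta_k^4+\ell^{-2})=o(\sigma^4)$. By Peligrad's theorem, $(T-ET)/\sigma$ is asymptotically standard normal under $P_X$, and likewise under $P_Y$.

This proves both formulas when $B/\sigma$ is bounded. If $|B_0|/\sigma\to\infty$, both sides of the second formula tend to $1$.

*The midpoint convention.* Let $m$ be even, and let $x_-\le x_+$ be the middle order statistics. Using their midpoint changes the distance from $z$ by $\{\min(z-x_-,x_+-z)\}_+$. The expected change is at most $KE(x_+-x_-)^2/4$.

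The function $g$ is Lipschitz on a fixed neighborhood of $\frac12$, and a uniform spacing has second moment $O(m^{-2})$. The middle uniform order statistics leave that neighborhood with exponentially small probability. That event is handled by Hölder's inequality and (A.7), since each of $x_\pm$ is the leave-one-out median with probability at least $\frac12$.

Thus $E|\tilde T-T|\le Cp/\ell^2$. When $p=o(\ell^3)$ this is $o\{(p/\ell)^{1/2}\}$, which is negligible in each argument above. ∎

### A.5 Proof of Theorem 4

*Upper bound in part (b).* For every model in the class,
$$\mu\ge f_0\|\delta\|^2,\qquad \sigma^2\le\lambda\{\|\delta\|^2+p\tau/(4f_0^2)\},$$
because $\operatorname{tr}R^2\le\lambda p$. The resulting lower bound for $\mu/\sigma$ increases with $\|\delta\|$. Applying Theorem 3(b) to an arbitrary sequence of models gives $\limsup\sup\mathrm{err}\le2\Phi(-z)$.

*A prior for the lower bounds.* Write $\lambda$ for $\lambda_p$ in part (a). Form $p'=\lfloor p/\lambda\rfloor$ consecutive blocks of $\lambda$ identical components. Let different blocks be independent, with a smooth symmetric noise density $f$ whose Fisher information is $\mathcal J$. Any remaining components are independent and have zero shifts. Then $\Lambda=\lambda$, the largest eigenvalue of $R$ is $\lambda$, and in part (b) condition (4.8) holds.

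Index the blocks by $k$, and give them independent $N(0,\omega^2)$ differences $\delta_k$. Put
$$\nu_X=-t_X\delta,\qquad\nu_Y=t_Y\delta,\qquad t_X=\frac n{m+n},\qquad t_Y=\frac m{m+n}.$$
The training data then carry Fisher information $(mt_X^2+nt_Y^2)\mathcal J=\mathcal J/\tau$ about $\delta_k$.

Let $\hat\delta_k$ be the posterior mean given the training data. The van Trees (1968) inequality bounds the Bayes mean squared error below by the reciprocal of the sum of the data and prior informations. That is, $E(\delta_k-\hat\delta_k)^2\ge(\mathcal J/\tau+\omega^{-2})^{-1}$. Equivalently,
$$E\hat\delta_k^2\le\frac{\mathcal J\omega^4}{\tau+\mathcal J\omega^2}.\tag{A.12}$$

Let $\mathbb Q_X$ and $\mathbb Q_Y$ be the conditional laws of $Z$ given the training data, under the two hypotheses. Both are products over blocks. Write $\mathrm{TV}$ for total variation distance. The prior average of $\mathrm{err}$ is at least $E\{1-\mathrm{TV}(\mathbb Q_X,\mathbb Q_Y)\}$ for every classifier. If the prior probability of the class tends to $1$, then the minimax error has the same lower bound, up to $o(1)$.

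*Part (a).* Enlarging $\Delta_p$ only shrinks the class, so we may take $\Delta_p$ to be a constant multiple of $\lambda+(\lambda p/\ell)^{1/2}$. Let $f$ be standard normal and $\omega^2=2\Delta_p/(\lambda p')$. Then
$$p'\omega^2\le C\{1+(p'/\ell)^{1/2}\},$$
and $\omega\to0$. By Chebyshev's inequality, $S\ge\Delta_p$ with prior probability tending to $1$.

Under $\mathbb Q_X$ and $\mathbb Q_Y$, block $k$ is normal. The two means differ by $\hat\delta_k$, and both variances lie in $[1,1+\omega^2]$. By (A.12), the expected Kullback–Leibler divergence is at most
$$C\{\min(p'\omega^2,\ p'\omega^4/\tau)+p'\omega^4\}.$$
This is bounded: use the first entry of the minimum if $p'\le\ell$, and the second otherwise. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6) and Jensen's inequality complete the proof.

*Lower bound in part (b).* Fix $\varepsilon\in(0,1)$. Let $\phi_\varepsilon$ be the density proportional to $\exp\{-(x^2+\varepsilon^2)^{1/2}\}$, and put
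$$f(x)=\vartheta\phi_\varepsilon(\vartheta x),\qquad\vartheta=f_0/\phi_\varepsilon(0).$$
Then $f\le f(0)=f_0$ and $|f'/f|\le\vartheta$, so $\mathcal J\le\vartheta^2$. Also $\vartheta\to2f_0$ as $\varepsilon\to0$. These densities satisfy (4.7) and the tail bound in (4.1), with a $K$ depending only on $f_0$ and $\gamma$. For fixed $\varepsilon$, the first three derivatives of $\log f$ are bounded.

Take $\omega^2=(1+\varepsilon)\Delta_p/(\lambda p')$. By (4.9) and $\ell=O(p)$, we have $\Delta_p=O\{(p\tau)^{1/2}\}$. Hence
$$p'\omega^4=O(\tau)\to0.$$
In particular $\omega=o(p^{-1/4})$. With prior probability tending to $1$, therefore, $\max|\delta_k|\le p^{-1/5}$ and $\|\delta\|^2\ge\Delta_p$.

Under $\mathbb Q_X$, block $k$ has density equal to the posterior mean of $f(x+t_X\delta_k)$. Expand this about $\hat\delta_k$. The linear term has posterior mean zero. Since $|f''|\le Cf$ and $f(x+y)\le e^{\vartheta|y|}f(x)$, the remainder is at most
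$$C(\delta_k-\hat\delta_k)^2e^{\vartheta|\delta_k-\hat\delta_k|}f(x+t_X\hat\delta_k).$$
Put $\psi(y)=y^4e^{2\vartheta|y|}$, which is even and convex. The chi-squared divergence of this density from $f(x+t_X\hat\delta_k)$ has expectation at most
$$CE\psi(\delta_k-\hat\delta_k)\le CE\psi(2\delta_k)=O(\omega^4).$$
Summing over blocks and using Pinsker's inequality, we may replace $\mathbb Q_X$ by $\prod_kf(x_k+t_X\hat\delta_k)$ at an expected total variation cost of $O\{(p'\omega^4)^{1/2}\}=o(1)$. Similarly, we may replace $\mathbb Q_Y$ by $\prod_kf(x_k-t_Y\hat\delta_k)$. These two products differ by the shift $\hat\delta\in\mathbb R^{p'}$.

Consider deterministic shifts $d$ with $\|d\|$ bounded and $\max|d_k|\to0$. A third-order expansion of $\log f$ and Lindeberg's theorem show that the log-likelihood ratio is asymptotically $N(\pm\frac12\mathcal J\|d\|^2,\ \mathcal J\|d\|^2)$ under the two laws. For such shifts,
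$$1-\mathrm{TV}=2\Phi(-\tfrac12\mathcal J^{1/2}\|d\|)+o(1).$$

This applies in probability to $\hat\delta$. Indeed, $\sum E\hat\delta_k^4\le3p'\omega^4\to0$. Also, by (A.12), (4.9) and $\mathcal J\le\vartheta^2$,
$$\mathcal JE\|\hat\delta\|^2\le\frac{\vartheta^4(p'\omega^2)^2}{p'\tau+\vartheta^2p'\omega^2}\le4z^2\{1+r(\varepsilon)\}+o(1),$$
where $r(\varepsilon)\to0$ as $\varepsilon\to0$.

The function $y\mapsto\Phi(-\frac12y^{1/2})$ is convex and decreasing. Bounded convergence and Jensen's inequality therefore give
$$\liminf_{p\to\infty}\ \inf\sup_{\mathcal M_p(\Delta_p)}\mathrm{err}\ge2\Phi\big[-z\{1+r(\varepsilon)\}^{1/2}\big].$$
Letting $\varepsilon\to0$ proves Theorem 4. ∎
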